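# The Price of Zero-shot Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation system for $k$ languages serves about $k^2/2$ language pairs and has parallel data for few of them. We ask how many bilingual corpora are needed to bring the average cross-entropy over all directions within a factor $1+\varepsilon$ of the best fully supervised system, with no assumption on the languages. We determine the answer, as $k\to\infty$, to within half a corpus per language. Specifically, we (i) give an algorithm that uses at most $\frac1{2\varepsilon}+1$ corpora per language in expectation, (ii) prove that every method needs $\frac1{2\varepsilon}+\frac12-o(1)$, even if it chooses corpora adaptively and they have unlimited size, and (iii) show that for random ambiguous languages the learnable directions are determined by the *rigidity* of the translation graph. The algorithm also works on top of arbitrary imperfect bilingual models. Pivoting, in contrast, can lose a factor of two on every zero-shot direction, however many corpora it has. Our algorithm takes exponential time, and we prove that any black-box method that beats this factor needs exponentially many calls.

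## 1 Introduction

Multilingual machine translation has made it possible to serve many languages with a single model (Johnson et al., 2017; Fan et al., 2021). Parallel data has not kept pace: the number of language pairs grows quadratically, and most available corpora have English on one side. The remaining directions must be translated *zero-shot*.

The hope is that $O(k)$ corpora can do the work of all $\binom k2$. Al-Shedivat and Parikh (2019) formalized this as *zero-shot consistency*: as the supervised loss tends to zero, so should the zero-shot loss. They proposed to achieve it by training different directions to agree. Zhao et al. (2020) asked how many language pairs are needed, and showed that linearly many suffice under an encoder-decoder generative model.

Neither result covers general ambiguous languages. A sentence usually has many valid translations, so supervised cross-entropy cannot tend to zero. Languages are also ambiguous in different ways. French and German distinguish formal from informal address and English does not, so even a perfect translation through English loses information. The relevant question is whether zero-shot loss can approach *the loss that supervision would have achieved*.

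We show that it can, for every joint distribution of the languages, and we determine the price. A factor of $1+\varepsilon$ costs about $k/(2\varepsilon)$ corpora, whatever the vocabulary, the sentence length or the amount of ambiguity. For 200 languages and $\varepsilon=0.1$, the optimal expected number lies between 999 and 1,194, out of 19,900 possible pairs.

The algorithm maintains one joint model of all languages and makes it agree with one randomly chosen bilingual model at a time. The lower bound comes from a random model of ambiguity, in which we characterize the learnable directions for every translation graph. With bounded ambiguity the criterion is connectivity. At the next level it is the criterion for a planar framework of bars and joints to be rigid. All results concern cross-entropy, and we report no experiments.

## 2 Related work

The standard zero-shot baseline is pivoting through a third language (Utiyama and Isahara, 2007). Distillation (Chen et al., 2017) and agreement (Al-Shedivat and Parikh, 2019) train a zero-shot direction on the outputs of a supervised one. Experiments show the drawbacks of a single bridge language and the benefit of non-English corpora (Rios et al., 2020; Freitag and Firat, 2020; Fan et al., 2021). Our results quantify both effects in the worst case.

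Existing recovery guarantees from pairwise data assume structure: a generative model with invertible encoders (Zhao et al., 2020), a low-rank latent class model (Ibrahim and Fu, 2020), or smooth invertible mechanisms with a rank condition (Li et al., 2026). Without such assumptions, Zhao et al. prove an impossibility theorem for language-invariant representations. Our method does not use such a representation. To our knowledge, no distribution-free guarantee with a factor below two was known for linearly many corpora.

The ingredients of our algorithm are classical. Its update is the conditional form of iterative proportional fitting (Deming and Stephan, 1940; Csiszár, 1975; Cramer, 2000). The analysis combines a logarithmic potential, as in Hardt and Rothblum (2010), with online-to-batch conversion (Cesa-Bianchi et al., 2004). We add the observation that, started from a pivot model, this update competes multiplicatively with bilingual models it never sees.

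The closest work to our lower bound is by Bresler et al. (2024, 2025), who reconstruct a random hypergraph from its graph projection. They also compare entropies and count cliques. In their setting every pair of coordinates is observed, whereas we observe an arbitrary graph of pairs and predict the others. The covers we use come from rigidity theory (Laman, 1970; Lovász and Yemini, 1982), which has also been applied to matrix completion (Singer and Cucuringu, 2010). Our computational bound follows the generic-group method of Shoup (1997).

## 3 Background

We use the probabilistic view of multilingual translation of Al-Shedivat and Parikh (2019). Logarithms are natural, $H$ is Shannon entropy, and $[k]=\{1,\dots,k\}$.

**Languages.** There are $k\ge3$ languages, with sentences in a finite set $\mathcal X$ of arbitrary size. A tuple of equivalent sentences $X=(X_1,\dots,X_k)$ has an arbitrary distribution $P$ on $\mathcal X^k$. For $C\subseteq[k]$, we write $X_C$ for the subtuple and $P_C$ for its distribution.

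**Corpora.** A corpus for the pair $\{i,j\}$ consists of independent samples from $P_{ij}$. The pairs that have a corpus form the edge set $E$ of the *translation graph*. All other directions are zero-shot.

**Translation.** A *system* $q$ consists of a conditional distribution $q_{st}(x_t\mid x_s)$ for each ordered pair $s\ne t$. Its loss on a tuple and its expected loss are
$$
\ell(q;x)=\frac1{k(k-1)}\sum_{s\ne t}\log\frac1{q_{st}(x_t\mid x_s)},\qquad \mathcal L_P(q)=\mathbb E\,\ell(q;X).
$$
Unlimited supervision in every direction attains the minimum,
$$
\mathcal L_P^*=\frac1{k(k-1)}\sum_{s\ne t}H(X_t\mid X_s).
$$
The difference $\mathcal L_P(q)-\mathcal L_P^*$ is the average KL divergence between the true translation distributions and those of $q$.

## 4 Zero-shot generalization & competitiveness

A *learner* is a randomized procedure that knows $\mathcal X$ and the monolingual distributions $P_i$. It requests pairs $\{i,j\}$ one at a time, possibly adaptively, and receives $P_{ij}$ for each. It then outputs a system $\hat q$. Exact marginals only strengthen a lower bound, and Theorem 2 will remove the need for them in the upper bound.

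**Definition 1 (Zero-shot competitiveness).** A learner is *$\varepsilon$-competitive* if, for every $\mathcal X$ and $P$,
$$
\mathbb E\,\mathcal L_P(\hat q)\le(1+\varepsilon)\,\mathcal L_P^* .
$$
Its *budget* is the supremum, over $\mathcal X$ and $P$, of the expected number of pairs it requests. Let $m(k,\varepsilon)$ be the infimum of the budgets of $\varepsilon$-competitive learners.

In words, the learner must nearly match full supervision whatever the level of ambiguity. Our main result determines what this costs.

**Theorem 1 (The price of zero-shot translation).** *For all $k\ge3$ and $\varepsilon>0$,*
$$
k\Big(\frac1{2\varepsilon}+\frac12\Big)\frac{k-1}{k-1+2\lceil1/\varepsilon\rceil}\;\le\;m(k,\varepsilon)\;\le\;(k-1)\Big(\frac1{2\varepsilon}+1\Big).
$$
*The upper bound is achieved by a non-adaptive learner that never requests more than $(k-1)(1+1/\varepsilon)$ pairs.*

For fixed $\varepsilon$, the two sides differ by $(\frac12+o(1))k$. If $\varepsilon\to0$ and $\varepsilon k\to\infty$, then $m(k,\varepsilon)\sim k/(2\varepsilon)$. Uniformly over $\varepsilon\le1$, we have $m(k,\varepsilon)=\Theta(\min\{k/\varepsilon,k^2\})$.

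**Why average over directions?** No subquadratic budget can be competitive on every direction separately. Let the languages be independent and uniform, except for one random pair related by a random bijection. A learner with budget $o(k^2)$ almost always misses that pair. Its expected loss there is then at least $\log|\mathcal X|$, while the optimum is zero.

## 5 Approach

The algorithm is built on bilingual models, which we call *teachers*. Let $q_{ij}$ be the model that we *would* obtain by training on a corpus for $\{i,j\}$, and let $\mu_a$ be a monolingual model of language $a$. These models are fixed independently of the algorithm's random choices. They may be inaccurate and mutually inconsistent. Only those that the algorithm calls need to be trained.

### 5.1 Sequential agreement

A joint distribution $w$ on $\mathcal X^k$ defines a system through its conditionals $w(x_t\mid x_s)$. We denote this system by $w$ as well, and take conditionals on null events to be uniform.

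We start from a pivot model. To make the current model agree with the teacher for $i\to j$, we replace one factor in its chain rule and keep the others.

> **Algorithm 1** Sequential agreement
>
> **Input:** teachers $q$, monolingual models $\mu$, integer horizon $T\ge1$.
>
> 1. Draw a language $a$ uniformly, and set $w_0(x)=\mu_a(x_a)\prod_{j\ne a}q_{aj}(x_j\mid x_a)$.
> 2. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
> 3. For $u=1,\dots,\tau$, draw a direction $(i,j)$ uniformly and independently, and set
> $$w_u(x)=w_{u-1}(x_i)\;q_{ij}(x_j\mid x_i)\;w_{u-1}(x_{[k]\setminus\{i,j\}}\mid x_i,x_j).\tag{1}$$
>
> **Output:** $w_\tau$.

A sample from $w_u$ is produced by drawing a source sentence from the old model, translating it with the teacher, and letting the old model fill in the other languages given *both* sentences.

### 5.2 Competitiveness by agreement

Informally, each new direction is an unbiased test of the current model. If the model does worse than the teacher on a tuple $x$, then update (1) raises $\log w(x)$ by exactly the shortfall. Since $w(x)\le1$, the total shortfall is at most $\log(1/w_0(x))$. This is the sum of $k-1$ supervised losses and one monolingual loss, however many steps are taken.

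**Theorem 2 (Competing with all teachers).** *Let $T=\lceil(k-1)/\varepsilon\rceil$. For all $q$, all $\mu$ and every tuple $x$,*
$$
\mathbb E\,\ell(w_\tau;x)\le(1+\varepsilon)\,\ell(q;x)+\frac{\varepsilon}{k-1}\cdot\frac1k\sum_a\log\frac1{\mu_a(x_a)}.\tag{2}
$$
*Moreover, for every distribution $P$,*
$$
\mathbb E\,\mathcal L_P(w_\tau)\le(1+\varepsilon)\,\mathcal L_P(q)+\frac{\varepsilon}{k-1}\cdot\frac1k\sum_a\mathrm{KL}(P_a\,\|\,\mu_a).\tag{3}
$$
*The algorithm uses at most $(k-1)(1+\frac1{2\varepsilon})$ teachers in expectation, and never more than $(k-1)(1+\frac1\varepsilon)$.*

The proof is in Appendix A.1. With the true conditionals and marginals as inputs, (3) gives the upper bound of Theorem 1.

The benchmark $q$ contains all $k(k-1)$ teachers, including those never trained. Any finite-sample guarantee for bilingual and monolingual training therefore transfers to the whole system through (3). Because (2) holds for each tuple, the comparison also survives any change of test domain.

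### 5.3 Bridge languages

Algorithm 1 works with all $k$ languages at once. A local version needs only a few at a time, and uses the familiar design in which every language is paired with a small set of bridges.

**Theorem 3 (Random bridges).** *Let $1\le b\le k-2$. There is a $\frac2{b+1}$-competitive learner that chooses $b$ languages uniformly at random and requests the pairs containing at least one of them. It computes each zero-shot direction by at most $b(b+1)/2$ updates of a joint model on $b+2$ languages.*

For $b=1$ this learner is pivoting, with factor two. In general it uses fewer than $bk$ corpora and $\mathrm{poly}(k)\,|\mathcal X|^{b+2}$ arithmetic operations. See Appendix A.2 for the proof.

## 6 Lower bounds

We first characterize the learnable directions in a random model, and then count the corpora needed to make most directions learnable.

### 6.1 Random languages

Fix integers $\rho\ge1$ and $n\ge2$. There are $M=n^{2\rho-1}$ meanings and $N=n^\rho$ sentences per language. Each language expresses each meaning by an independent uniform sentence. Formally, $A$ is an $M\times k$ table with independent uniform entries in $[N]$, and $P$ is the distribution of a uniformly chosen row $X=A_Z$ given $A$.

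A typical sentence has about $n^{\rho-1}$ meanings, and the optimal supervised loss is $(\rho-1)\log n+O(1)$ in expectation. Ignoring the source and guessing uniformly costs $\rho\log n$.

Let $O_E$ consist of all $P_i$ and all $P_e$ with $e\in E$. The smallest expected loss on $s\to t$ achievable from these data is $H(X_t\mid X_s,O_E)$, where the table is random.

### 6.2 Rigidity of the translation graph

A *cover* of $E$ is a family $\mathcal C$ of subsets of $[k]$, each of size at least two, such that every edge lies in some member. Define
$$
r(C)=\rho(|C|-2)+1,\qquad \mathrm{cost}_\rho(\mathcal C)=\sum_{C\in\mathcal C}r(C).
$$

**Definition 2 (Rigid pairs).** Among the covers of $E$ of minimum cost, fix one, $\mathcal C_\rho(E)$, that covers the most pairs of languages. A pair is *$\rho$-rigid* if it lies in a member of $\mathcal C_\rho(E)$.

**Theorem 4 (Learnability is rigidity).** *For random languages, every graph $E$ and all $s\ne t$,*
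$$
H(X_t\mid X_s,O_E)=\begin{cases}(\rho-1)\log n+O(1)&\text{if }\{s,t\}\text{ is }\rho\text{-rigid},\\[2pt] \rho\log n+O(1)&\text{otherwise.}\end{cases}
$$
*The implied constants depend only on $k$.*

Up to an additive constant, each direction is therefore either as good as a supervised one or no better than guessing. The proof is in Appendix A.3. It also shows that a pair is rigid exactly when adding it to $E$ leaves the minimum cost unchanged.

For $\rho=1$, this means that $s$ and $t$ are connected. For $\rho=2$, the minimum of $\sum_C(2|C|-3)$ is the rank of $E$ in the generic planar rigidity matroid (Lovász and Yemini, 1982). Place the languages at generic points in the plane, with a bar for each corpus. A direction is then learnable exactly when no continuous motion of the framework changes the distance between its endpoints. Our proofs do not use this interpretation.

**English-centric data.** Let $E$ be a star, or any forest, and let $\rho=2$. A set $C$ with $|C|\ge3$ contains at most $|C|-1<r(C)$ edges, so it is cheaper to cover them individually. Hence only the edges are rigid. With such data, *every* method loses a factor $2-o(1)$ on every zero-shot direction as $n\to\infty$.

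**Counting corpora.** Making most pairs $\rho$-rigid takes about $\rho k$ edges. To prove the lower bound of Theorem 1, we concatenate independent random languages with $\rho=1,\dots,\lceil1/\varepsilon\rceil$. Each additional $k$ corpora then lower the average loss by at most about $\log n$. Appendix A.4 gives the details.

### 6.3 Pivoting and computation

Could a cheaper method make equally good use of the extra corpora? Take a prime $p\ge k$ and the vectors $v_i=(1,i,i^2)\in\mathbb F_p^3$, any three of which are linearly independent. Let the meaning be a uniform point of $\mathbb F_p^3$, and let $X_i$ be the line through it with direction $v_i$. Every direction has optimal loss $\log p$.

Name the $p^2$ lines of each language by an independent uniformly random injection into a set of $\Lambda$ strings. A *black-box decoder* for $s\to t$ is a randomized procedure that receives $X_s$, makes at most $Q$ calls and outputs a string. A call samples from some $P_i$, or samples from or evaluates a true conditional $P(x_j\mid x_i)$ with $i\ne j$ and $\{i,j\}\ne\{s,t\}$. A call on a string that is not a sentence returns an error. The decoder has no other information about the names. Let $\hat q_{st}$ be its output distribution.

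**Proposition 5 (The factor-two barrier).** *For these languages:*

*(a) Every chain of exact bilingual translations from $s$ to $t$ that avoids the pair $\{s,t\}$ has loss exactly $2\log p$. So does every fixed mixture of such chains.*

*(b) If $\Lambda$ is large enough in terms of $p$ and $Q$, every black-box decoder has expected loss at least $2\log p-2\log(Q+1)$.*

In (a), the output is independent of the source. The same is therefore true of the targets sampled from a supervised direction in distillation or agreement training. By (b), reaching a factor $2-\delta$ requires $Q\ge e^{\delta\mathcal L_P^*/2}-1$ calls. The proof is in Appendix A.5.

## 7 Conclusion

We showed that about $k/(2\varepsilon)$ bilingual corpora are necessary and sufficient to come within a factor $1+\varepsilon$ of fully supervised translation, with no assumption on the languages. The arguments apply equally to any $k$ discrete modalities observed in pairs.

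Our guarantee holds in expectation over a random choice of corpora. We do not know whether one fixed graph with $O_\varepsilon(k)$ edges works for all distributions. It also remains open which properties of natural language would allow update (1) to be approximated efficiently. Proposition 5 shows that black-box access alone is not enough.

## A Appendices

### A.1 Proof of Theorem 2

**Lemma 6.** *Apply (1) along any directions $(i_u,j_u)$, $u=1,\dots,T$. Suppose that $w_0(x)>0$ and that each teacher used gives positive probability to its part of $x$. Then*
$$
\sum_{u=1}^T\log\frac{q_{i_uj_u}(x_{j_u}\mid x_{i_u})}{w_{u-1}(x_{j_u}\mid x_{i_u})}=\log\frac{w_T(x)}{w_0(x)}.
$$

*Proof.* Each $w_u$ is a probability distribution by construction. If $w_{u-1}(x)>0$, comparing (1) with the chain rule for $w_{u-1}$ gives
$$
w_u(x)=w_{u-1}(x)\,\frac{q_{i_uj_u}(x_{j_u}\mid x_{i_u})}{w_{u-1}(x_{j_u}\mid x_{i_u})}>0 .
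$$
Take logarithms and sum over $u$. ∎

*Proof of Theorem 2.* In each inequality we may assume that the right side is finite. Lemma 6 then applies to $x$ in (2), and to every $x$ in the support of $P$ in (3).

For the analysis, continue the algorithm for all $T$ steps. The direction $(i_u,j_u)$ is uniform and independent of $w_{u-1}$. So the $u$-th term in Lemma 6 has expectation $\mathbb E\,\ell(w_{u-1};x)-\ell(q;x)$. Since $\tau$ is uniform and independent of the run,
$$
\mathbb E\,\ell(w_\tau;x)-\ell(q;x)=\frac1T\,\mathbb E\log\frac{w_T(x)}{w_0(x)}.\tag{4}
$$
Averaging over the initial language $a$ gives
$$
\mathbb E\log\frac1{w_0(x)}=(k-1)\,\ell(q;x)+\frac1k\sum_a\log\frac1{\mu_a(x_a)}.\tag{5}
$$
Now (2) follows from $w_T(x)\le1$ and $1/T\le\varepsilon/(k-1)$.

For (3), average (4) and (5) over $x\sim P$. For every realization of $w_T$, Gibbs' inequality gives
$$
\mathbb E_{X\sim P}\log w_T(X)\le-H(X)\le-\frac1k\sum_aH(X_a).
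$$
Subtracting these entropies turns the monolingual cross-entropies in (5) into KL divergences, which proves (3).

Finally, at most $k-1+\tau$ teachers are used. We have $\tau\le T-1<(k-1)/\varepsilon$ and $\mathbb E\tau=(T-1)/2$. ∎

### A.2 Proof of Theorem 3

Consider the following experiment. Choose a uniform set $S$ of $b+2$ languages and a uniform $a\in S$. List the $J=b(b+1)/2$ pairs in $S\setminus\{a\}$ in uniformly random order, with independent uniform orientations. Starting from the pivot model on $S$ rooted at $a$, apply (1) along this list, using the true marginals and conditionals. Draw $\tau$ uniformly from $\{0,\dots,J-1\}$. Let $(s,t)$ be direction number $\tau+1$, and put $B=S\setminus\{s,t\}$.

By Lemma 6 and Gibbs' inequality, the expected excess loss of $w_\tau$ on $s\to t$ is
$$
\frac1J\,\mathbb E\log\frac{w_J(X_S)}{w_0(X_S)}\le\frac1J\,\mathbb E\Big[H(X_a)+\sum_{j\in S\setminus\{a\}}H(X_j\mid X_a)-H(X_S)\Big].
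$$
For each of the $b+1$ indices $j$, we have $H(X_S)\ge H(X_a)+H(X_j\mid X_a)$. Averaging these inequalities bounds the bracket by $\frac b{b+1}\sum_jH(X_j\mid X_a)$, whose expectation is $b\mathcal L_P^*$. The expected excess is therefore at most $2\mathcal L_P^*/(b+1)$.

By symmetry, $B$ is a uniform set of $b$ languages and $(s,t)$ is a uniform direction outside it. The model $w_\tau$ uses only pairs in $S$ other than $\{s,t\}$, and all such pairs meet $B$.

The learner draws $B$ and uses the true conditionals on directions that meet it. For every other $(s,t)$, it draws the rest of the experiment conditionally on $(B,s,t)$ and outputs $w_\tau(x_t\mid x_s)$. The first group of directions has no excess, and the second has expected average excess at most $2\mathcal L_P^*/(b+1)$. ∎

### A.3 Proof of Theorem 4

Below, $c$ denotes a constant that depends only on $k$ and may change from line to line. Write $\mathcal C=\mathcal C_\rho(E)$ and $F=\mathrm{cost}_\rho(\mathcal C)$. We repeatedly use the identity
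$$
N^{|C|}/M=n^{r(C)}.\tag{6}
$$
Given $A$ and $X_C$, the index $Z$ is uniform on the rows that match $X_C$. The expected number of these rows is $1+(M-1)/N^{|C|}$. Since $N\le M\le N^2$, Jensen's inequality gives
$$
H(Z\mid X_s,A)\le\log(2M/N),\qquad H(Z\mid X_s,X_t,A)\le\log2.\tag{7}
$$
In particular, because $X_t$ is a function of $(Z,A)$,
$$
\mathbb E\,\mathcal L_P^*\le(\rho-1)\log n+\log2.\tag{8}
$$

**Lemma 7.** *Let $\mathcal D\subseteq\mathcal C$ have union $U$.*

*(i) If $\mathcal D$ is nonempty, then $r(U)\ge\mathrm{cost}_\rho(\mathcal D)$.*

*(ii) If $\{s,t\}$ is not rigid, then $r(U\cup\{s,t\})\ge\mathrm{cost}_\rho(\mathcal D)+1$.*

*Proof.* If (i) failed, replacing $\mathcal D$ by $U$ would give a cheaper cover. If (ii) failed, then by integrality replacing $\mathcal D$ by $U\cup\{s,t\}$ would not increase the cost. It would also cover strictly more pairs, contrary to the choice of $\mathcal C$. ∎

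**Non-rigid pairs.** The upper bound $\log N$ is immediate. For the lower bound we reveal more data: let $O$ consist of all $P_i$ and all $P_C$ with $C\in\mathcal C$. Then $O$ determines $O_E$. Since $O$ is invariant under row permutations, $(X,O)$ has the same distribution as $(A_z,O)$ for each fixed $z$.

*Step 1: a whole row remains uncertain.* The marginal $P_C$ is specified by a multiset of $M$ elements from a set of size $N^{|C|}\ge M$. By (6), its number of possible values is at most
$$
\binom{N^{|C|}+M-1}{M}\le\big(2e\,n^{r(C)}\big)^M.
$$
Each $P_i$ has at most $2^{N+M}\le4^M$ possible values. Hence $H(O)\le M(F\log n+c)$. Subadditivity over the rows gives
$$
M\,H(X\mid O)\ge H(A\mid O)=Mk\log N-H(O),
$$
and so
$$
H(X\mid O)\ge(\rho k-F)\log n-c.\tag{9}
$$

*Step 2: a pair has few completions.* We may take $X=A_1$. Let $Y$ be the set of $y\in[N]^k$ such that $y_s=X_s$, $y_t=X_t$, and $y_C$ is in the support of $P_C$ for every $C\in\mathcal C$. This set contains $X$ and is determined by $(X_s,X_t,O)$. Therefore $H(X\mid X_s,X_t,O)\le\log\mathbb E|Y|$.

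Each $y\in Y$ has a witness $z:\mathcal C\to[M]$ such that row $z(C)$ equals $y$ on $C$. A witness splits $\mathcal C$ into $\mathcal D_0=z^{-1}(1)$, which may be empty, and its other nonempty fibers $\mathcal D_1,\dots,\mathcal D_d$. There are at most $c$ such splittings, and each arises from at most $M^d$ maps $z$.

Put $U_0=\{s,t\}\cup\bigcup\mathcal D_0$ and $U_i=\bigcup\mathcal D_i$ for $i\ge1$. For fixed $y$ and $z$, the event that $y\in Y$ with witness $z$ prescribes $\sum_{i=0}^d|U_i|$ distinct entries of $A$. One splitting thus contributes to $\mathbb E|Y|$ at most
$$
N^kM^d\prod_{i=0}^dN^{-|U_i|}=\frac{N^k}{M}\prod_{i=0}^dn^{-r(U_i)}\le\frac{N^k}M\,n^{-F-1}=n^{\rho k-F-2\rho}.
$$
The inequality uses Lemma 7(ii) for $U_0$ and Lemma 7(i) for the other sets. Consequently,
$$
H(X\mid X_s,X_t,O)\le(\rho k-F-2\rho)\log n+c.\tag{10}
$$

Subtracting (10) from (9) gives $H(X_s,X_t\mid O)\ge2\log N-c$. As $H(X_s\mid O)\le\log N$, we obtain
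$$
H(X_t\mid X_s,O_E)\ge H(X_t\mid X_s,O)\ge\rho\log n-c.
$$

**Rigid pairs.** For each value $o$ of $O_E$, conditioning further on $A$ gives
$$
H(X_t\mid X_s,O_E=o)\ge\log M-H(Z\mid X_s,X_t,A,O_E=o)-\log N.\tag{11}
$$
Averaging and applying (7) proves the lower bound.

For the upper bound, let $s,t\in C\in\mathcal C$, and let $E_C$ be the set of edges inside $C$. Every cover of $E_C$ costs at least $r(C)$, since it could replace $C$ in $\mathcal C$. Let $W$ be the set of $y\in[N]^C$ such that $y_e$ is in the support of $P_e$ for every $e\in E_C$. This set contains $X_C$ and is determined by $O_E$.

As before, assign a witnessing row to each edge. This partitions $E_C$ into $d$ classes, whose vertex sets $U_1,\dots,U_d$ cover $E_C$. One partition contributes to $\mathbb E|W|$ at most
$$
N^{|C|}\prod_{i=1}^dMN^{-|U_i|}=N^{|C|}\,n^{-\sum_ir(U_i)}\le N^{|C|}n^{-r(C)}=M.
$$
Thus $H(X_s,X_t\mid O_E)\le H(X_C\mid O_E)\le\log M+c$. By (7),
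$$
H(X_s\mid O_E)\ge H(X_s\mid A)=\log M-H(Z\mid X_s,A)\ge\log N-\log2.
$$
Subtracting gives $H(X_t\mid X_s,O_E)\le(\rho-1)\log n+c$. ∎

The last argument applies to a member of *any* minimum-cost cover. Comparing it with the non-rigid case for large $n$ shows that every pair covered by such a cover is rigid. This gives the equivalent description stated after Theorem 4.

### A.4 Proof of the lower bound in Theorem 1

Let $\beta_\rho(E)$ be the fraction of all $\binom k2$ pairs that are $\rho$-rigid.

**Lemma 8.** *For every $E$ and every integer $R\ge1$,*
$$
\sum_{\rho=1}^R\beta_\rho(E)\le\frac{|E|}k\Big(1+\frac{2R}{k-1}\Big).
$$

*Proof.* For integers $\rho\ge0$, let $f(\rho)$ be the minimum of $\mathrm{cost}_\rho$ over covers of $E$. Covering each edge by itself shows that $0\le f(\rho)\le|E|$. For $\rho\ge1$, put $\sigma_\rho=\sum_{C\in\mathcal C_\rho(E)}(|C|-2)$, so that $f(\rho)=\rho\sigma_\rho+|\mathcal C_\rho(E)|$.

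Using $\mathcal C_\rho(E)$ at parameter $\rho-1$ gives $f(\rho-1)\le f(\rho)-\sigma_\rho$. Telescoping yields $\sum_{\rho=1}^R\sigma_\rho\le|E|$.

Since $\binom{|C|}2=1+(|C|-2)(|C|+1)/2$, the number of $\rho$-rigid pairs is at most
$$
|\mathcal C_\rho(E)|+\frac{k+1}2\,\sigma_\rho=f(\rho)+\Big(\frac{k+1}2-\rho\Big)\sigma_\rho\le|E|+\frac{k-1}2\,\sigma_\rho .
$$
Sum over $\rho$ and divide by $\binom k2$. ∎

To handle adaptive learners, we need Theorem 4 in a form that can be restricted to events. For random languages with parameter $\rho$, define
$$
h_\rho(o)=H(X_t\mid X_s,O_E=o),\qquad \theta_\rho(E,s,t)=\big(\rho-\mathbf 1[\{s,t\}\text{ is }\rho\text{-rigid}]\big)\log n .
$$

**Lemma 9.** $\mathbb E\big(\theta_\rho(E,s,t)-h_\rho(O_E)\big)_+\le c$.

*Proof.* For a non-rigid pair, $h_\rho\le\log N=\theta_\rho$ always, so the claim is Theorem 4. For a rigid pair, it follows from (11) and (7). ∎

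*Proof of the lower bound.* Take an $\varepsilon$-competitive learner with budget $m$, and put $R=\lceil1/\varepsilon\rceil$. Let $P$ be the product of independent random-language distributions with parameters $\rho=1,\dots,R$ and a common $n$. A sentence now has $R$ independent parts. Let $O_E=(O_E^1,\dots,O_E^R)$ collect the data for all parts, and let $\hat E$ be the set of pairs that the learner requests.

Fix $E$. The learner's random seed and $O_E$ determine whether $\hat E=E$: simulate the learner until it stops or requests a pair outside $E$. On the event $\hat E=E$, they also determine $\hat q$. The seed is independent of the tables and of $X$, and the parts of $X$ remain independent given $O_E$. Gibbs' inequality and Lemma 9 therefore give
$$
\begin{aligned}
\mathbb E\Big[\mathbf 1[\hat E=E]\log\frac1{\hat q_{st}(X_t\mid X_s)}\Big]&\ge\mathbb E\Big[\mathbf 1[\hat E=E]\sum_{\rho=1}^Rh_\rho(O_E^\rho)\Big]\\
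&\ge\Pr(\hat E=E)\sum_{\rho=1}^R\theta_\rho(E,s,t)-Rc .
\end{aligned}
$$
Sum over the $2^{\binom k2}$ graphs and average over directions. With an error term independent of $n$,
$$
\mathbb E\,\mathcal L_P(\hat q)\ge\Big(R+\binom R2-\mathbb E\sum_{\rho=1}^R\beta_\rho(\hat E)\Big)\log n-O_{k,R}(1).
$$
On the other hand, competitiveness and (8) give
$$
\mathbb E\,\mathcal L_P(\hat q)\le(1+\varepsilon)\Big(\binom R2\log n+R\log2\Big).
$$
Apply Lemma 8 and $\mathbb E|\hat E|\le m$, divide by $\log n$, and let $n\to\infty$. We obtain
$$
\frac mk\Big(1+\frac{2R}{k-1}\Big)\ge R-\varepsilon\,\frac{R(R-1)}2 .
$$
The right side is a concave function of $R$ that equals $\frac1{2\varepsilon}+\frac12$ at both $1/\varepsilon$ and $1/\varepsilon+1$. Our $R$ lies between these points, which proves the bound. ∎

### A.5 Proof of Proposition 5

Write $(i,y)$ for the line through $y$ with direction $v_i$. Exact translation into language $j$ maps $(i,y)$ to $(j,y+\xi v_i)$, where $\xi$ is a fresh uniform element of $\mathbb F_p$.

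**(a)** The first step of the chain leaves $s$, and the last step leaves some $u\notin\{s,t\}$. These two steps add independent uniform multiples of $v_s$ and $v_u$, which span $\mathbb F_p^3$ modulo $v_t$. The output is therefore uniform on all $p^2$ lines of language $t$, whatever the input. The same holds for a mixture of chains.

**(b)** Call $(i,y)$ and $(j,y')$ *incident* if $y-y'\in\mathrm{span}(v_i,v_j)$. For $i=j$ this means that the lines are equal. For $i\ne j$, the translation probability is $1/p$ if they are incident and zero otherwise.

The decoder receives at most $Q+1$ sentences. Track each as $(i,y)$, where $y$ is a linear function of independent uniform variables. The input and each monolingual sample introduce three new variables, and each translation introduces one.

Consider an ideal run in which the variables are kept symbolic. Each received sentence gets a new random name. Evaluations are answered according to whether incidence holds identically, and calls on strings not yet received in the relevant language return errors. Two received sentences of the same language $i$ are never identically incident, since the later one has a new variable whose coefficient is not a multiple of $v_i$.

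The ideal run is independent of the values of the variables. An incidence that does not hold identically holds for these values with probability at most $1/p$. So some such accidental incidence occurs with probability at most $\binom{Q+1}2/p$. If none occurs, extend the assigned names to uniformly random injections.

The decoder uses at most $2Q+1$ strings before receiving them, including its output. As $\Lambda\to\infty$, the probability that any of these is a valid name tends to zero, uniformly over decoders. Outside these two bad events, the ideal and real runs coincide.

A received sentence of language $t$ is either a monolingual sample or a translation from some $u\notin\{s,t\}$. In both cases it has a new variable whose coefficient lies outside $\mathrm{span}(v_s,v_t)$. It is therefore not identically incident with the input. For large $\Lambda$, the output is thus a sentence incident with $X_s$ with probability at most $(Q+1)^2/p$.

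Given $X_s$ and the names, the reference $X_t$ is independent of the run and uniform on the $p$ incident lines. Hence $\mathbb E\,\hat q_{st}(X_t\mid X_s)\le(Q+1)^2/p^2$. Jensen's inequality gives
$$
\mathbb E\log\frac1{\hat q_{st}(X_t\mid X_s)}\ge2\log p-2\log(Q+1).\qquad∎
$$
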